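# Sharp rates for reversible periodic diffusions observed with arbitrarily smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconvolution contrasts for noisy diffusions use pairs of consecutive observations and divide by the characteristic function of the noise, so they deteriorate as the noise gets smoother. We determine how much of this loss is unavoidable for reversible diffusions on $\mathbb R^d$ with periodic coefficients, sampled at a fixed interval. The invariant density and the volatility have Hölder regularity $s>d+2$. For **every** known noise law, a contrast on blocks of growing length estimates both at the rate $(\log n)^{-s/3}$. No estimator does better when the characteristic function has compact support. When it decays like $e^{-|u|^\alpha}$ with $\alpha\ge2$ and the variance is finite, the minimax rate is $(\log n)^{-s/(3-2/\alpha)}$. For $\alpha>2$ this is faster than the classical deconvolution rate. We also find the order of the block length needed to reach it.

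**Keywords:** Minimax lower bound; Deconvolution; Minimum contrast; Diffusion processes; Low-frequency data; Band-limited noise.

## 1 Introduction

Consider a diffusion recorded at a fixed interval $\Delta>0$ with independent and identically distributed (i.i.d.) errors:

$$
dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad Y_i=X_{i\Delta}+\varepsilon_i,\quad 1\le i\le n. \tag{1}
$$

For scalar ergodic parametric models, El Kolei and Navarro [7] estimate $\theta$ by minimizing a contrast $\sum_i g_\theta(Y_i,Y_{i+1})$, obtained by deconvolving the transition density. They require that the characteristic function $\phi_\varepsilon$ of the noise never vanish, which they regard as essential for identifiability. They also need the transition density to be smooth relative to the noise, and they recall that smoother noise slows deconvolution down. We ask how far these restrictions can be lifted, and whether pairs are enough.

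In a parametric model estimated at rate $\sqrt n$, the effect of the noise is hidden in the constants. We therefore let the coefficients range over a Hölder ball. We take them periodic, so that the process is ergodic on a torus instead of on the line. These are two departures from [7]. The observation scheme (1) is the same, and any dimension is allowed.

For independent data and noise with characteristic function of order $e^{-|u|^\alpha}$, the optimal rate for a density of regularity $s$ is $(\log n)^{-s/\alpha}$ (see [9]). The same rate is obtained for mixing sequences in [4] and for hidden Markov chains in [14], whose deconvolution operators are those of [7]. This rate degenerates as $\alpha\to\infty$. Conditions on the decay of $\phi_\varepsilon$ are avoided in [15] for compactly supported signals. They are also avoided in [11], where the noise is unknown and the signal has dependent coordinates and tails lighter than Gaussian. See [10] for hidden Markov models. These works continue the characteristic function of the signal analytically, which is not possible for a periodic function known through finitely many Fourier coefficients. Nonparametric estimation from noiseless low-frequency data is treated in [12, 16].

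We show that for a hidden diffusion the effect of the noise saturates. For $\alpha\in[2,\infty]$, with $1/\infty=0$, put

$$\kappa=3-2/\alpha\in[2,3].$$

Under the assumptions of Section 2, the results for the invariant density and the volatility are the following. For the drift, replace $s$ by $s-1$.

| Decay of $\phi_\varepsilon$ | From $n$ independent pairs | From $Y_1,\dots,Y_n$ (minimax rate) |
|---|---|---|
| exponential of order $\alpha\in[2,\infty)$ | at best $(\log n)^{-s/\alpha}$ | $(\log n)^{-s/\kappa}$ |
| compact support | not identifiable | $(\log n)^{-s/3}$ |

The rate $(\log n)^{-s/3}$ is attainable for any known noise law. It is also the minimax rate when the noise is unknown, symmetric and of bounded variance. To our knowledge, neither the saturation nor the exponent $3-2/\alpha$ has been obtained before.

The exponent comes from a trade-off. A frequency $N$ can be split into $N/K$ pieces of size $K$, each read from a different observation. Each piece costs a factor $e^{-K^\alpha}$ through the noise, and each time step costs about $e^{-N^2}$ through the diffusion. The total exponent $(N/K)(K^\alpha+N^2)$ is smallest for $K\asymp N^{2/\alpha}$, where it is of order $N^\kappa$. The upper bound has to realize this for unknown variable coefficients, which mix the frequencies. The lower bound has to exclude any gain from exponentially long stretches of data.

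Several ideas are borrowed. Matching characteristic functions of overlapping blocks goes back at least to [8], and high-order correlations are used to gain resolution in microscopy [5]. Recovering operators from observable products is the principle of spectral methods for hidden Markov models [13]. Generating all Fourier modes from a few is familiar in control theory [2, 6], as is the duality between observability and the cost of approximate control [17]. The lower bound uses exponential weights in the manner of Agmon [1].

Section 2 describes the model. Section 3 gives the contrast and its rates, and Section 4 the lower bounds. All proofs are collected in Section 5.

## 2 The model and its block moments

### 2.1 Notations and assumptions

Let $C^s$ be the usual Hölder space: the derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$. Fix $s>d+2$ and $R>2$.

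**A 1. Periodicity and regularity.** *The parameter is $\theta=(f,a)$. The function $f$ and the symmetric matrix $a$ are $2\pi$-periodic in each coordinate of $\mathbb R^d$, and $f$ has mean one over a period. The set $\Theta$ is defined by*

$$\|f\|_{C^s}\le R,\qquad \max_{i,j}\|a_{ij}\|_{C^s}\le R,\qquad f\ge 1/R,\qquad a\ge I/R.$$

*The coefficients in (1) are $\sigma_\theta=(2a)^{1/2}$ and $b_\theta=f^{-1}\operatorname{div}(fa)$. The errors are independent of $X$, and the law of $X_0$ is arbitrary.*

Thus $X$ modulo $2\pi$ is reversible, with invariant density proportional to $f$. For $d=1$, a diffusion with smooth periodic coefficients and positive volatility has a drift of this form exactly when it is recurrent. The set $\Theta$ is compact in $C^3$.

Write $\phi_\varepsilon(u)=\mathbb E e^{iu\cdot\varepsilon_1}$. The upper bounds use the first of the next two assumptions, and the lower bounds use the second.

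**A 2$(\alpha)$. Noise not too smooth.** *If $2\le\alpha<\infty$, then $|\phi_\varepsilon(u)|\ge ce^{-C|u|^\alpha}$ for all $u$. If $\alpha=\infty$, nothing is assumed.*

**A 3$(\alpha)$. Smooth noise.** *If $2\le\alpha<\infty$, then $\mathbb E|\varepsilon_1|^2<\infty$ and $|\phi_\varepsilon(u)|\le Ce^{-c|u|^\alpha}$ for all $u$. If $\alpha=\infty$, then $\phi_\varepsilon$ has compact support.*

Both hold for $\phi_\varepsilon=(\psi*\psi)/\|\psi\|_2^2$, where $\psi(u)=e^{-|u|^\alpha}$, or where $\psi$ is an even smooth bump if $\alpha=\infty$. Compact support is the situation of diffraction-limited optics.

The constants $c,C>0$ may change from line to line. They depend only on $d,s,R,\Delta$, the noise law and the integer $q$ below. For $G\in\{f,\sigma,b\}$ we set $s_f=s_\sigma=s$, $s_b=s-1$, and

$$\mathcal R(\hat G)=\sup\mathbb E\|\hat G-G_\theta\|_\infty ,$$

where the supremum is over $\theta\in\Theta$ and the initial law.

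### 2.2 The block moments

Fix an integer $q\ge1$, and regard $X$ as a diffusion on $\mathbb T_q=\mathbb R^d/2\pi q\mathbb Z^d$. Let $\mathcal H$ be $L^2(\mathbb T_q)$ with the inner product $\langle g,h\rangle=(2\pi q)^{-d}\int g\bar hf$. Define

$$Ag=-f^{-1}\operatorname{div}(fa\nabla g),\qquad P=e^{-\Delta A}.$$

For $k\in\mathbb Z^d$, let $M_k$ be multiplication by $e_k(x)=e^{ik\cdot x/q}$. Let $\mathcal W(m,K)$ be the set of words $w=(k_1,\dots,k_m)$ whose letters $k_j\in\mathbb Z^d$ have Euclidean norm at most $K$. Put

$$\psi_w=PM_{k_1}PM_{k_2}\cdots PM_{k_m}1,\qquad \Phi_\theta(w)=\langle\psi_w,1\rangle .$$

Then $\Phi_\theta(w)$ is the expectation of $\prod_je_{k_j}(X_{j\Delta})$ under stationarity on $\mathbb T_q$. Appending zeros to $w$ does not change $\psi_w$, so shorter words are regarded as elements of $\mathcal W(m,K)$.

## 3 A sequence of contrasts on growing blocks

### 3.1 Minimum contrast estimation

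Since $\phi_\varepsilon$ is continuous and $\phi_\varepsilon(0)=1$, we can choose $q$ so that $|\phi_\varepsilon(k/q)|\ge1/2$ for $|k|\le1$. Larger letters will be used only under **A 2**$(\alpha)$ with $\alpha<\infty$. Define

$$\mathcal K_w(y_1,\dots,y_m)=\prod_{j=1}^m\frac{e_{k_j}(y_j)}{\phi_\varepsilon(k_j/q)},\qquad g_\theta=\sum_{w\in\mathcal W(m,K)}\Big(|\Phi_\theta(w)|^2-2\operatorname{Re}\big[\overline{\Phi_\theta(w)}\,\mathcal K_w\big]\Big).$$

The estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of

$$\gamma_n(\theta)=\frac1{n-m+1}\sum_{i=0}^{n-m}g_\theta(Y_{i+1},\dots,Y_{i+m}). \tag{2}$$

It exists because $\Theta$ is compact and $\gamma_n$ is continuous. As in [7], this is a least squares contrast corrected for the noise, but it uses blocks of length $m$ and a bounded range of frequencies.

### 3.2 Asymptotic properties of the estimator

The main step is deterministic: frequencies up to $K$, observed over about $N/K$ steps, determine the coefficients at resolution $1/N$. To cover unknown noise as well, call *attenuation* an even function $\beta:\{k\in\mathbb Z^d:|k|\le K\}\to[1/2,1]$ with $\beta(0)=1$, and write $\beta^w=\prod_j\beta(k_j)$. For known noise only $\beta\equiv1$ is needed.

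**Theorem 3.1.** *Under **A 1** there is a constant $C_*$ with the following property. Let $1\le K\le N$ be integers, and let $m=\lceil C_*N/K\rceil$. If $\theta,\tilde\theta\in\Theta$ and two attenuations $\beta,\tilde\beta$ satisfy*

$$\max_{w\in\mathcal W(m,K)}\big|\beta^w\Phi_\theta(w)-\tilde\beta^w\Phi_{\tilde\theta}(w)\big|\le e^{-C_*N^3/K}, \tag{3}$$

*then $\|G_\theta-G_{\tilde\theta}\|_\infty\le CN^{-s_G}$ for $G\in\{f,\sigma,b\}$.*

**Theorem 3.2.** *Assume **A 1** and **A 2**$(\alpha)$ for some $\alpha\in[2,\infty]$, with a known noise law. In (2), take*

$$N=\lfloor c_*(\log n)^{1/\kappa}\rfloor,\qquad K=\lfloor N^{2/\alpha}\rfloor,\qquad m=\lceil C_*N/K\rceil,$$

*with $c_*>0$ small enough. Then, for large $n$,*

$$\mathcal R(G_{\hat\theta_n})\le C(\log n)^{-s_G/\kappa},\qquad G\in\{f,\sigma,b\}.$$

*In particular, the rate $(\log n)^{-s_G/3}$ is attained for every known noise law.*

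**Corollary 3.1.** *Assume **A 1** and fix $V>0$. There is an estimator that does not use the noise law and has risk at most $C(\log n)^{-s_G/3}$ for large $n$, uniformly over all symmetric noise laws with $\mathbb E|\varepsilon_1|^2\le V$.*

See Subsections 5.1 and 5.2 for the proofs.

## 4 Lower bounds for smooth noise

The hard cases form a one-parameter family with analytic coefficients. Let $\iota_1,\dots,\iota_d$ be the coordinate vectors. Let $B$ be a Brownian motion whose initial density $p_0$ has Fourier transform supported in the open unit ball. For an integer $N\ge2$ and a phase $\omega\in\mathbb R/2\pi\mathbb Z$, put

$$X_t=B_t+\frac\delta N\sin(NB^1_t+\omega)\,\iota_1,\qquad \delta=c_1N^{-s}. \tag{4}$$

For small $c_1$ this process satisfies **A 1**, and it is stationary modulo $2\pi$. Let $p^n_\omega$ be the density of $(Y_1,\dots,Y_n)$.

**Theorem 4.1.** *Assume **A 1** and **A 3**$(\alpha)$ for some $\alpha\in[2,\infty]$. For all $N\ge2$ and $n\ge1$,*

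$$\frac1{2\pi}\int_0^{2\pi}\|p^n_\omega-p^n_{\omega+\pi}\|_1\,d\omega\le Cn\,e^{-cN^\kappa}. \tag{5}$$

*Consequently, for $n\ge2$, every estimator based on $Y_1,\dots,Y_n$ satisfies*

$$\mathcal R(\hat G)\ge c(\log n)^{-s_G/\kappa},\qquad G\in\{f,\sigma,b\}.$$

Theorem 3.2 is therefore optimal when **A 2**$(\alpha)$ and **A 3**$(\alpha)$ both hold. Corollary 3.1 is optimal for every $V$, since by scaling there are symmetric laws of arbitrarily small variance that satisfy **A 3**$(\infty)$.

The next result measures the information in the law of one block, which determines the expectation of any contrast on such blocks.

**Theorem 4.2.** *Assume **A 1** and **A 3**$(\alpha)$, and fix any $m$ observation indices. If $N\ge Cm$, the densities of $(Y_{i_1},\dots,Y_{i_m})$ under any two phases in (4) are within $2\exp\{-cm(N/m)^\alpha\}$ in $L^1$. They are equal if $\alpha=\infty$. Every estimator based on $n\ge2$ independent copies of this block satisfies*

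$$\mathcal R(\hat G)\ge c\big(m+m^{1-1/\alpha}(\log n)^{1/\alpha}\big)^{-s_G}.$$

*The constants do not depend on $m$ or on the indices.*

For $m=2$ this gives the middle column of the table. In particular, if $\phi_\varepsilon$ has compact support, there are two distinct diffusions under which every contrast on pairs has the same expectation. To reach the minimax rate from independent blocks one needs $m\ge c(\log n)^{(1-2/\alpha)/\kappa}$, which is the order used in Theorem 3.2. See Subsections 5.3 and 5.4 for the proofs.

## Conclusion

For reversible periodic diffusions, every condition on the known noise law can be dropped, provided pairs are replaced by growing blocks. The worst rate over all noise laws is then exactly $(\log n)^{-s/3}$. We have not treated ergodic diffusions on the whole line, non-reversible drifts, or $s\le d+2$. The estimator is not claimed to be practical: one step of the proof uses compactness, so its tuning constants are not explicit.

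## 5 Proofs

### 5.1 Proof of Theorem 3.1

We use the following standard facts, all uniform over $\Theta$.

- The norm of $\mathcal H$ is equivalent to the $L^2$ norm. The operator $A$ is self-adjoint with domain $H^2$, and $A^2$ has domain $H^4$.
- We have $\langle Ag,g\rangle\asymp\|\nabla g\|^2$ and $\|g\|_{H^2}\le C(\|Ag\|+\|g\|)$. By the min-max principle, $A$ has at most $CN^d$ eigenvalues in $[0,N^2]$.
- The operator $P$ is injective. By the Trotter–Kato theorem, $\theta\mapsto Pg$ is continuous from $\Theta$ to $L^2$ for each $g$.

#### 5.1.1 Lowering the frequency

For $g\ne0$, put $\ell(g)=\Delta^{-1}\log(\|g\|/\|Pg\|)$. For an eigenfunction of $A$, this is the eigenvalue.

**Lemma 5.1.** *There is $c_0\in(0,1)$ with the following property. If $p\ge1$ is an integer, $r\ge p/c_0$ and $\ell(g)\le r^2$, then*

$$\ell(M_kPg)\le r^2-c_0pr\quad\text{for some }k\in\{0,\pm p\iota_1,\dots,\pm p\iota_d\}.$$

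*Proof.* Here $c$ and $C$ do not depend on $c_0$. Suppose that the conclusion fails. Put $\tau=c_0pr$, so that $1\le p^2\le\tau\le c_0^2r^2$. Let $h=Pg/\|Pg\|$ and $D=A-r^2$. Let $\nu_k$ be the spectral measure of $D$ at the unit vector $M_kh$. The hypothesis and the failure of the conclusion give, respectively,

$$\int e^{2\Delta t}\,d\nu_0(t)\le1,\qquad \int e^{-2\Delta(t+\tau)}\,d\nu_k(t)\le1\quad\text{for all listed }k.$$

The second inequality gives $\int t_-\,d\nu_k\le C\tau$. Together they give $\int t^4d\nu_0\le C\tau^4$, hence $\|Dh\|\le C\tau$ and $\|D^2h\|\le C\tau^2$. For small $c_0$, the elliptic estimates now yield

$$\|\nabla h\|\asymp r,\qquad \|h\|_{H^2}\le Cr^2,\qquad \|Dh\|_{H^1}\le Cr\tau. \tag{6}$$

With $u=k/q$, we have $M_{-k}DM_k=D+B_k$, where

$$B_k=-2i\,u\cdot a\nabla+u\cdot au-i\,u\cdot b .$$

Let $\nu$ be the average of the $2d$ measures $\nu_k$ with $k\ne0$. We estimate three of its moments.

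The terms of $B_k$ that are odd in $k$ cancel in the mean. Thus $\int t\,d\nu\le\|Dh\|+Cp^2\le C\tau$, and therefore $\int|t|\,d\nu\le C\tau$.

Next, $\int t^2d\nu$ is the average of $\|(D+B_k)h\|^2$. For small $c_0$,

$$\Big(\int t^2d\nu\Big)^{1/2}\ge cp\|a\nabla h\|-\|Dh\|-Cp^2\ge cpr.$$

Finally,

$$(D+B_k)^2h=D^2h+2B_kDh+[A,B_k]h+B_k^2h .$$

Since $a\in C^3$ and $b\in C^2$, the commutator is a differential operator of order two with coefficients bounded by $Cp^2$. By (6) and $p\le r$, each of the four terms has norm at most $C(pr)^2$. Hence $\int t^4d\nu\le C(pr)^4$.

Hölder's inequality $\int t^2d\nu\le(\int|t|\,d\nu)^{2/3}(\int t^4d\nu)^{1/3}$ now gives $pr\le C\tau=Cc_0pr$. This is false for small $c_0$. ∎

#### 5.1.2 An observability inequality

**Lemma 5.2.** *For integers $1\le K\le N$ there is $m_0\le CN/K$ such that, for every $g\in\mathcal H$,*

$$\|Pg\|\le e^{-4\Delta N^2}\|g\|+e^{CN^3/K}\max_{w\in\mathcal W(m_0,K)}|\langle g,\psi_w\rangle| . \tag{7}$$

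*Proof.* We may assume that $g\neq0$ and $\ell(g)\le4N^2$. Let $p=\max(1,\lfloor K/C_1\rfloor)$, with $C_1\ge1$ chosen below. Start from $r=2N$. While $r\ge p/c_0$, replace the current vector by its image under the operator $M_kP$ given by Lemma 5.1, and replace $r$ by $r-c_0p/2$. The bound $\ell\le r^2$ is preserved, and each step multiplies the norm by at least $e^{-4\Delta N^2}$.

After at most $CN/K$ steps we reach $g'$ with $\ell(g')\le\min\{(p/c_0)^2,4N^2\}$. Put $h=Pg'$. Jensen's inequality for the spectral measure at $h$ gives $\langle Ah,h\rangle\le\ell(g')\|h\|^2$. Thus

$$\|h\|\ge e^{-CN^3/K}\|g\|,\qquad \|h\|_{H^1}\le C_2\,p\|h\|,$$

with $C_2$ independent of $C_1$. If the letters used were $k_1,\dots,k_t$, then

$$\langle h,M_k\psi_w\rangle=\langle g,\psi_{(-k_1,\dots,-k_t,k,w)}\rangle .$$

It therefore suffices to find a letter $k$ and a word $w$ of bounded length, with all letters of norm at most $K$, such that $|\langle h,M_k\psi_w\rangle|\ge cK^{-d/2}\|h\|$.

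*Case $K\ge C_1$.* The numbers $\langle h,e_k\rangle$ are the Fourier coefficients of $fh$. Hence

$$\sum_k|\langle h,e_k\rangle|^2\ge c\|h\|^2,\qquad \sum_k|k|^2|\langle h,e_k\rangle|^2\le C(K/C_1)^2\|h\|^2,$$

with constants independent of $C_1$. For large $C_1$, at least half of the first sum comes from $|k|\le K$. We take the largest such term and the empty word.

*Case $K<C_1$.* Here $p=1$. Let $\mathcal V$ be the closed span of all $M_k\psi_w$ with $k$ and the letters of $w$ of norm at most one. It contains $1$, and $M_jP\mathcal V\subset\mathcal V$ for $|j|\le1$. In particular $P$ restricts to an injective self-adjoint operator on $\mathcal V$, so $P\mathcal V$ is dense in $\mathcal V$. It follows that $M_j\mathcal V\subset\mathcal V$. Thus $\mathcal V$ contains every $e_k$, and $\mathcal V=\mathcal H$.

The pairs $(\theta,h)$ with $\|h\|=1$ and $\|h\|_{H^1}\le C_2$ form a compact subset of $\Theta\times L^2$. On it, the continuous functions $\langle h,M_k\psi_w\rangle$ have no common zero. Finitely many of them therefore have a maximum modulus that is bounded below. ∎

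#### 5.1.3 Exponentials are close to the low spectrum

From now on $N$ is large, since otherwise Theorem 3.1 is trivial. Let $Q$ be the spectral projection of $A$ on $[0,N^2]$, and let $E$ be its range. Put

$$g_k=Qe_k,\qquad r_k=e_k-g_k,\qquad \eta=(N^{-1}\log^2N)^s .$$

**Lemma 5.3.** *There is $c_2>0$ such that, with $n_0=\lfloor c_2N\rfloor$,*

$$\|r_k\|\le N^{-2}\|Ar_k\|\le C\eta\qquad\text{for }|k|\le4n_0 .$$

*Proof.* The first inequality is the spectral theorem. Let $\mathcal T_t$ be the span of the $e_k$ with $|k|\le t$, and let $L=\lceil N/\log^2N\rceil$. By Jackson's theorem, $a$ and $b$ have uniform approximations in $\mathcal T_L$ with errors $CL^{-s}$ and $CL^{1-s}$. Substitute them into $A=-\sum a_{ij}\partial_i\partial_j-b\cdot\nabla$, and call the result $A^\flat$. If $c_2$ is small, $t\le8n_0$ and $g\in\mathcal T_t$, then

$$A^\flat g\in\mathcal T_{t+L},\qquad \|A^\flat g\|\le\tfrac12N^2\|g\|,\qquad \|(A-A^\flat)g\|\le CN^2\eta\|g\| .$$

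Let $F(t)$ be the norm of $N^{-2}A(1-Q)$ on $\mathcal T_t$. It also bounds the norm of $1-Q$ there. Writing $A(1-Q)g=(1-Q)A^\flat g+(1-Q)(A-A^\flat)g$, we obtain

$$F(t)\le\tfrac12F(t+L)+C\eta .$$

Moreover $F(8n_0)\le C$. Iterating $\lfloor4n_0/L\rfloor\ge c\log^2N$ times gives $F(4n_0)\le C\eta$. ∎

#### 5.1.4 Comparison of the two models

Objects attached to $\tilde\theta$ carry a tilde.

*Step 1: an approximate isometry.* The right side of (7) is the support function of the closed convex set

$$\Big\{\sum_wc_w\psi_w+h:\ \sum_w|c_w|\le e^{CN^3/K},\ \|h\|\le e^{-4\Delta N^2}\Big\}.$$

By the Hahn–Banach theorem, this set contains $Pv$ for every unit vector $v$. Let $(v_i)$ be an orthonormal eigenbasis of $E$, with eigenvalues $\lambda_i$ and $v_0=1$. Since $v_i=e^{\Delta\lambda_i}Pv_i$, there are coefficients indexed by $w\in\mathcal W(m_0,K)$ such that

$$\Big\|v_i-\sum_wc_{iw}\psi_w\Big\|\le e^{-3\Delta N^2},\qquad\sum_w|c_{iw}|\le e^{CN^3/K}.$$

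For $v_0$ we use only the zero word, with coefficient one. Define

$$\hat v_i=\sum_wc_{iw}(\tilde\beta^w/\beta^w)\,\tilde\psi_w .$$

Let $\bar w$ denote $w$ reversed, with all signs changed. Then $\langle M_j\psi_w,\psi_{w'}\rangle=\Phi_\theta(\bar w',j,w)$. Replacing the letter $j$ by two or three zeros gives $\langle P\psi_w,\psi_{w'}\rangle$ or $\langle P^2\psi_w,\psi_{w'}\rangle$. All these words have length at most $2m_0+3$, and $1/\beta^w\le2^{m_0}$. For $C_*$ large, (3) therefore gives, for $|j|\le1$,

$$\big|\tilde\beta(j)\langle M_j\hat v_i,\hat v_l\rangle_\sim-\beta(j)\langle M_jv_i,v_l\rangle\big|+\big\|(\tilde P-e^{-\Delta\lambda_i})\hat v_i\big\|_\sim^2\le Ce^{-3\Delta N^2}.$$

Define a linear map $J$ on $E$ by $Jv_i=\mathbf 1_{[0,\lambda_i+1]}(\tilde A)\hat v_i$. Note that $J1=1$. The quantity $|e^{-\Delta\lambda}-e^{-\Delta\lambda_i}|$ is at least $ce^{-\Delta N^2}$ for $\lambda>\lambda_i+1$, and at least $ce^{-\Delta N^2}|\lambda-\lambda_i|$ otherwise. Hence

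$$\|Jv_i-\hat v_i\|_\sim+\|(\tilde A-\lambda_i)Jv_i\|_\sim\le Ce^{-\Delta N^2/2}.$$

Recall that $\dim E\le CN^d$, and note that $N^de^{-\Delta N^2/2}\le C\eta^2$. For $v,v'$ in the unit ball of $E$ and $|j|\le1$, we obtain

$$\big|\tilde\beta(j)\langle M_jJv,Jv'\rangle_\sim-\beta(j)\langle M_jv,v'\rangle\big|\le C\eta^2,\qquad \|\tilde AJv-JAv\|_\sim\le C\eta^2. \tag{8}$$

Taking $j=0$ gives $\|J\|\le1+C\eta^2$. Now take $|j|=1$, $v=1$ and $v'=g_j$. Since $\langle e_j,g_j\rangle=1-\|r_j\|^2$, we get $\tilde\beta(j)\ge\beta(j)-C\eta^2$. Hypothesis (3) is symmetric in the two models, so $|\beta(j)-\tilde\beta(j)|\le C\eta^2$. Thus

$$\langle M_jJv,Jv'\rangle_\sim=\langle M_jv,v'\rangle+O(\eta^2),\qquad|j|\le1. \tag{9}$$

*Step 2: the errors on exponentials are quadratic.* In this step $|j|=1$, and all indices have norm at most $4n_0$. Put

$$z_k=e_k-Jg_k,\qquad y_{k,j}=M_jJg_k-Jg_{k+j}.$$

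Then $z_0=0$ and $z_{k+j}=M_jz_k+y_{k,j}$. We have $M_jg_k-g_{k+j}=r_{k+j}-M_jr_k$. Expanding the square and using (9) gives $\|y_{k,j}\|_\sim\le C\eta$. Join $0$ to $k$ by a coordinatewise monotone lattice path, which has at most $CN$ steps $(k',k'+j)$. Then

$$z_k=\sum M_{k-k'-j}\,y_{k',j},\qquad \|z_k\|_\sim\le CN\eta. \tag{10}$$

Every $r_k$ is orthogonal to $E$. So (9) gives

$$\langle y_{k,j},Jg_l\rangle_\sim=-\langle r_k,M_{-j}g_l\rangle+O(\eta^2)=-\langle r_k,\,r_{l-j}-M_{-j}r_l\rangle+O(\eta^2)=O(\eta^2).$$

As $e_l=Jg_l+z_l$, it follows that $\langle y_{k,j},e_l\rangle_\sim=O(N\eta^2)$. Summing along the path and using (10) again,

$$|\langle z_k,e_l\rangle_\sim|+|\langle z_k,Jg_l\rangle_\sim|\le CN^2\eta^2\qquad(|k|\le n_0,\ |l|\le2n_0). \tag{11}$$

In particular, for $|k|\le n_0$,

$$\langle e_k,1\rangle_\sim=\langle z_k,1\rangle_\sim+\langle Jg_k,J1\rangle_\sim=\langle e_k,1\rangle+O(N^2\eta^2). \tag{12}$$

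*Step 3: the Dirichlet forms.* Let $|k|,|l|\le n_0$. With $u=k/q$, we have $Ae_k=(u\cdot au-iu\cdot b)e_k$. The Fourier series of $a$ and $b$ converge absolutely, because $s-1>d$. Their tails beyond $n_0$ have $L^2$ norms $O(N^{-s})$ and $O(N^{1-s})$. Thus

$$Ae_k=\sum_{|j|\le n_0}c_je_{k+j}+h,\qquad\sum_j|c_j|\le CN^2,\qquad\|h\|\le CN^2\eta, \tag{13}$$

and the same holds for $\tilde Ae_l$. By (8) and $Ag_k=QAe_k$,

$$\langle\tilde Ae_k,e_l\rangle_\sim=\langle z_k,\tilde Ae_l\rangle_\sim+\langle JQAe_k,z_l\rangle_\sim+\langle JAg_k,Jg_l\rangle_\sim+O(\eta^2).$$

The first two terms are $O(N^4\eta^2)$, by (10), (11) and (13). By (9), the third is $\langle Ae_k,e_l\rangle-\langle Ar_k,r_l\rangle+O(N^2\eta^2)$. Lemma 5.3 then gives

$$\langle\tilde Ae_k,e_l\rangle_\sim=\langle Ae_k,e_l\rangle+O(N^4\eta^2).$$

Let $\Gamma_j$ be the $j$th Fourier coefficient of the symmetric matrix $fa-\tilde f\tilde a$. The last display says that $(k+j)\cdot\Gamma_jk=O(N^4\eta^2)$ for $|j|,|k|\le n_0/2$. Adding the estimates for $k$ and $-k$ gives the same bound for $k\cdot\Gamma_jk$. Take $k=\lfloor n_0/4\rfloor(\iota_i+\iota_{i'})$ for all $i,i'$. By polarization, $\Gamma_j=O(N^2\eta^2)$.

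*Step 4: conclusion.* By (12) and Step 3, the Fourier coefficients of $f-\tilde f$ and $fa-\tilde f\tilde a$ are $O(N^2\eta^2)$ up to frequency $n_0/2$. Both functions are bounded in $C^s$. A de la Vallée Poussin mean supported on these frequencies therefore gives

$$\|f-\tilde f\|_\infty+\|fa-\tilde f\tilde a\|_\infty\le CN^{-s}+CN^{d+2}\eta^2\le CN^{-s},$$

because $s>d+2$. The bound for $\sigma$ follows, since the square root is Lipschitz on uniformly positive matrices. The bound for $b$ follows from the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/s}\|g\|_{C^s}^{1/s}$. ∎

### 5.2 Proof of Theorem 3.2 and Corollary 3.1

Let $\hat\Phi(w)$ be the average of $\mathcal K_w$ over the $n-m+1$ blocks. Up to a term free of $\theta$, the contrast (2) is $\|\hat\Phi-\Phi_\theta\|_{\ell^2}^2$. If $\theta$ is the true parameter, then

$$\|\Phi_{\hat\theta_n}-\Phi_\theta\|_{\ell^2}\le2\|\hat\Phi-\Phi_\theta\|_{\ell^2}.$$

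A uniformly elliptic operator in divergence form with bounded coefficients, including a bounded first-order term, has a fundamental solution with a Gaussian lower bound on bounded time intervals. The constants depend only on these bounds [3]. Hence the chain $(X_{i\Delta})$ on $\mathbb T_q$ satisfies Doeblin's condition uniformly over $\Theta$.

We have $\mathbb E[\mathcal K_w(Y_{i+1},\dots,Y_{i+m})\mid X]=\prod_je_{k_j}(X_{(i+j)\Delta})$. Given the past up to step $i-t$, the conditional mean of this variable is therefore within $Ce^{-ct}$ of $\Phi_\theta(w)$. Expanding the square gives, for any initial law and $m\le n/2$,

$$\mathbb E|\hat\Phi(w)-\Phi_\theta(w)|^2\le Cm\|\mathcal K_w\|_\infty^2/n .$$

Our choices give $N^3/K\le2N^\kappa$ and $\log|\mathcal W(m,K)|\le dm\log(2K+1)\le CN$. For $\alpha<\infty$, we have $\log\|\mathcal K_w\|_\infty\le CmK^\alpha\le CN^\kappa$. For $\alpha=\infty$, we have $K=1$ and $\|\mathcal K_w\|_\infty\le2^m$.

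By Markov's inequality, (3) holds for $\theta$ and $\hat\theta_n$, with $\beta=\tilde\beta\equiv1$, outside an event of probability at most $e^{CN^\kappa}/n$. This is at most $n^{-1/2}$ when $c_*$ is small. The losses are bounded on $\Theta$, so Theorem 3.1 proves Theorem 3.2.

For the corollary, take $K=1$, $\kappa=3$ and an integer $q\ge\sqrt V$. By symmetry, $\beta(k)=\phi_\varepsilon(k/q)$ is real and even. It is at least $1-V/(2q^2)\ge1/2$ for $|k|\le1$, so it is an attenuation. Omit the denominators in $\mathcal K_w$, and minimize $\sum_w|\hat\Phi(w)-\beta^w\Phi_\theta(w)|^2$ jointly over $\theta$ and all attenuations. The same argument applies, with constants that depend on the noise only through $V$. ∎

### 5.3 Proof of Theorem 4.1

*Step 1: the family (4).* Let $h$ be the inverse of $z\mapsto z+\delta\sin z$, and put $v=1+\delta\cos h$. By Itô's formula, (4) is of the form in **A 1** with

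$$f=1/v,\qquad \sigma=\operatorname{diag}(v,1,\dots,1),\qquad b=-\tfrac12\delta N(\sin h)\,\iota_1,$$

where $v$ and $h$ are evaluated at $Nx_1+\omega$. The function $1/v=h'$ has mean one. Each derivative of $v-1$ is $O(\delta)$, so the parameter is within $C\delta N^s=Cc_1$ of $(1,I/2)$ in $C^s$. It belongs to $\Theta$ for small $c_1$.

We have $v(0)=1+\delta$ and $v(\pi)=1-\delta$. Also $\sin h$ is positive on $(0,\pi)$, where it reaches one, and negative on $(\pi,2\pi)$. Hence the phases $\omega$ and $\omega+\pi$ give functions $G$ at uniform distance at least $cN^{-s_G}$.

*Step 2: a recursion.* Let $\omega$ be uniform, and put $Z_t=NB_t^1+\omega$ modulo $2\pi$. Let $\mu_i(x,z,y_1,\dots,y_i)$ be the density of $(B_{i\Delta},Z_{i\Delta},Y_1,\dots,Y_i)$. Under **A 3**$(\alpha)$ the noise has a density $f_\varepsilon$. We have $\mu_0=p_0(x)/2\pi$ and $\mu_{i+1}=T\mu_i$, where $T=OS$ and

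$$S\mu(x,z)=\mathbb E\,\mu(x-W_\Delta,\ z-NW^1_\Delta),\qquad O\mu(x,z,y)=\mu(x,z)\,f_\varepsilon\big(y-x-\tfrac\delta N(\sin z)\iota_1\big).$$

Earlier observations are carried along as parameters. Both operators are contractions in $L^1$, and all norms below are $L^1$ norms or the corresponding operator norms.

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\xi-j)=1$. Let $\chi_j$ be the Fourier multiplier $\chi(\xi-j)$ in the variable $x_1$. Then $\|\chi_j\|\le C$ and $\chi_l=\chi_l(\chi_{l-1}+\chi_l+\chi_{l+1})$. Put

$$\rho(l)=\operatorname{dist}(l,N\mathbb Z),\qquad \zeta_p=\begin{cases}e^{-c|p|^\alpha},&\alpha<\infty,\\ \mathbf 1_{|p|\le C},&\alpha=\infty,\end{cases}$$

where the constants in $\zeta$ may change from line to line. First,

$$\|\chi_pf_\varepsilon\|\le C\zeta_p. \tag{14}$$

This is clear for $\alpha=\infty$. Otherwise, Fourier inversion bounds $|\chi_pf_\varepsilon|$ pointwise by $C\zeta_p$, while $\int|x|^2|\chi_pf_\varepsilon|\le C$. So the norm is at most $C(t^d\zeta_p+t^{-2})$ for every $t>0$, and optimizing over $t$ gives (14).

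In the variables $(x_1,z)$, the operator $S\chi_l$ is a convolution. The $k$th Fourier coefficient in $z$ of its kernel has Fourier transform $\chi(\xi-l)e^{-\Delta(\xi+Nk)^2/2}$ in $x_1$. The $L^1(\mathbb R)$ norm of a function is at most a constant times the $H^1$ norm of its Fourier transform. In the other coordinates, $S$ is a contraction. Therefore

$$\|S\chi_l\|\le C\sum_ke^{-c(l+Nk)^2}\le Ce^{-c\rho(l)^2}.$$

The function $S\chi_l\mu$ has its $x_1$-frequencies in $[l-1,l+1]$. If we insert $f_\varepsilon=\sum_p\chi_pf_\varepsilon$ in $\chi_jOS\chi_l$, only the terms with $|j-l+p|\le3$ remain. Thus

$$\|\chi_jT\chi_l\|\le C\zeta_{j-l}\,e^{-c\rho(l)^2}. \tag{15}$$

In particular, the series $\chi_jT=\sum_l\chi_jT\chi_l$ and $T\chi_l=\sum_j\chi_jT\chi_l$ converge in operator norm. The first identity holds on the dense set of functions with bounded frequency support, and the second follows by taking Fourier transforms.

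*Step 3: little mass lies between the multiples of $N$.* We claim that there are $\gamma,C_3>0$, independent of $N$, such that

$$\|\chi_j\mu_i\|\le C_3\,e^{-\gamma\rho(j)^\kappa}\qquad\text{for all }i\ge0,\ j\in\mathbb Z. \tag{16}$$

By (15), after shifting $l$ by at most one,

$$\|\chi_j\mu_{i+1}\|\le C\sum_l\zeta_{j-l}\,e^{-c\rho(l)^2}\|\chi_l\mu_i\|.$$

Put $p=j-l$. For $\alpha<\infty$, we have $\kappa\le\alpha$ and $(\kappa-1)\alpha/(\alpha-1)=2$. Young's inequality gives

$$\rho(j)^\kappa-\rho(l)^\kappa\le C\big(|p|^\kappa+|p|\rho(l)^{\kappa-1}\big)\le C\big(|p|^\alpha+\rho(l)^2\big).$$

For $\alpha=\infty$ only bounded $p$ occur, and the left side is at most $C(1+\rho(l)^2)$. Take $\gamma$ small. If (16) holds at step $i$, then

$$e^{\gamma\rho(j)^\kappa}\|\chi_j\mu_{i+1}\|\le CC_3\sum_l\zeta_{j-l}^{1/2}e^{-c\rho(l)^2/2}\le CC_3\,e^{-c'\rho(j)^2}.$$

This is at most $C_3$ when $\rho(j)\ge\rho_0$, for some $\rho_0\ge2$ independent of $C_3$ and $N$. For $\rho(j)<\rho_0$, the trivial bound $\|\chi_j\mu_i\|\le C$ gives (16) at every step, once $C_3$ is large. Finally, $\chi_j\mu_0=0$ for $|j|\ge2$. The claim follows by induction.

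*Step 4: little mass crosses the frequency $N/2$.* Let $\mathcal I=\{j:|j|\le N/2\}$ and $\Xi=\sum_{j\in\mathcal I}\chi_j$. Then

$$T\Xi-\Xi T=\sum_{j\notin\mathcal I,\ l\in\mathcal I}\chi_jT\chi_l-\sum_{j\in\mathcal I,\ l\notin\mathcal I}\chi_jT\chi_l .$$

In each term, the segment from $l$ to $j$ contains $N/2$ or $-N/2$. Hence $\rho(l)+|j-l|\ge N/2$. By (15), (16) and $\kappa\le\alpha$,

$$\|\chi_jT\chi_l\mu_i\|\le C\zeta_{j-l}\,e^{-c\rho(l)^\kappa}\le C\zeta_{j-l}^{1/2}e^{-cN^\kappa}.$$

The sum of these terms is at most $CNe^{-cN^\kappa}$, and the factor $N$ can be absorbed by decreasing $c$. Now $(1-\Xi)\mu_0=0$, and

$$(1-\Xi)\mu_{i+1}=T(1-\Xi)\mu_i+(T\Xi-\Xi T)\mu_i .$$

Since $T$ is a contraction, the errors only add up:

$$\|(1-\Xi)\mu_n\|\le Cn\,e^{-cN^\kappa}. \tag{17}$$

*Step 5: low frequencies do not carry the phase.* The joint density $p^n_\omega(y)/2\pi$ of the phase and the observations is $U\mu_n$, where

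$$U\mu(\omega,y)=\int\mu(x,\ \omega+Nx_1,\ y)\,dx .$$

This operator is an $L^1$ contraction. The $k$th Fourier coefficient of $U\mu$ in $\omega$ is proportional to $\iint e^{-ikz}e^{ikNx_1}\mu\,dx\,dz$. So $U\mu$ does not depend on $\omega$ if the Fourier transform of $\mu$ in $x_1$ vanishes for $|\xi|\ge N$. This applies to $\Xi\mu_n$, and (5) follows from (17).

Take $N=\lceil C(\log n)^{1/\kappa}\rceil$ with $C$ large. Then $\|p^n_\omega-p^n_{\omega+\pi}\|_1\le1$ for some $\omega$, so the minimum of these two densities has integral at least $1/2$. By the triangle inequality, the two risks of any estimator sum to at least half the separation found in Step 1. ∎

### 5.4 Proof of Theorem 4.2

Under the phase $\omega$, the density of the block is

$$\sum_{p_1,\dots,p_m\in\mathbb Z}\mathbb E\prod_{t=1}^m(\chi_{p_t}f_\varepsilon)(y_t-X_{i_t\Delta}).$$

Each term is continuous in $(\omega,y)$. By (14), its $L^1(dy)$ norm is at most $C^m\prod_t\zeta_{p_t}$.

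Each term also equals $2\pi U\mu$, where $\mu$ is obtained from $\mu_0$ by applications of $S$ and $m$ multiplications by the pieces $\chi_{p_t}f_\varepsilon$. As $S$ preserves frequency supports, the $x_1$-frequencies of $\mu$ are bounded by $1+m+\sum_t|p_t|$. Let $N\ge Cm$. By Step 5 above, the terms with $\sum_t|p_t|\le N/2$ do not depend on $\omega$.

If $\alpha=\infty$, all other terms vanish once $C$ is large. If $\alpha<\infty$, they satisfy $\sum_t|p_t|^\alpha\ge m(N/2m)^\alpha$ by convexity. Their total norm is at most

$$C^m\Big(\sum_p\zeta_p^{1/2}\Big)^me^{-cm(N/m)^\alpha}\le e^{-c'm(N/m)^\alpha},$$

provided $N/m$ is large enough. This proves the first assertion.

Finally, take $N=\lceil C(m+m^{1-1/\alpha}(\log n)^{1/\alpha})\rceil$ with $C$ large. The laws of $n$ independent blocks under the phases $0$ and $\pi$ are then within one in $L^1$. The two-point argument that ends Subsection 5.3 gives the risk bound. ∎

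## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[2] A. Agrachev and A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 7:108–152, 2005.

[3] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22:607–694, 1968.

[4] F. Comte, J. Dedecker, and M.-L. Taupin. Adaptive density deconvolution with dependent inputs. arXiv:math/0606166.

[5] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, and J. Enderlein. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *Proc. Natl. Acad. Sci. USA*, 106:22287–22292, 2009.

[6] A. Duca, E. Pozzoli, and C. Urbani. On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. arXiv:2407.10521.

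[7] S. El Kolei and F. Navarro. Contrast estimation for noisy observations of diffusion processes via closed-form density expansions. Manuscript of October 23, 2021.

[8] A. Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. *Canad. J. Statist.*, 18:155–161, 1990.

[9] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

[10] É. Gassiat, S. Le Corff, and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. arXiv:1902.01070.

[11] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226.

[12] E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32:2223–2253, 2004.

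[13] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 78:1460–1480, 2012.

[14] C. Lacour. Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.*, 99:787–814, 2008.

[15] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.*, 16:63–76, 2007.

[16] R. Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.

[17] K. D. Phung, G. Wang, and Y. Xu. Impulse output rapid stabilization for heat equations. arXiv:1611.10075.
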